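\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}

\title{NP-Completeness of Three-Terminal Path-Preserving Edge Cut\\
in Weighted Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path-preserving cut breaks one connection in a graph and leaves another
intact. Menton and Singh found such cuts at the core of destructive
candidate control in Schulze voting. We study the basic undirected version:
delete edges of least total weight so that two terminals stay connected and
are separated from a third. Duan and Xu left its complexity open in 2013. We
prove that it is NP-complete when the weights are written in binary, even in
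graphs of maximum degree three. We also locate the source of the hardness.
If the weights in an $n$-vertex graph have $d$ different orders of magnitude
in base $n$, the problem can be solved exactly in time
$2^{O(d\log^3 n+\log^4 n)}$ times a polynomial in the input length. Under
the exponential time hypothesis this factor cannot be replaced by
$2^{o(d)}$.
\end{abstract}

\section{Preliminaries}

\subsection{Schulze Voting}

For candidates $a$ and $b$, let $netadv(a,b)$ be the number of voters who
prefer $a$ to $b$ minus the number who prefer $b$ to $a$. The strength of a
path of candidates is the least net advantage along it. In Schulze
voting~\cite{schulze}, a candidate $p$ wins unless some rival has a path to
$p$ that is stronger than every path from $p$ to that rival.

A chair who wants to unseat $p$ by deleting candidates thus has two
competing tasks. The strong paths from $p$ to a rival must all be cut, and a
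strong path back must survive. Menton and Singh~\cite{ms} reduced the cases
of control that they left open to this task. They named it
\emph{path-preserving vertex cut}: delete few vertices of a directed graph
so that $t$ still reaches $s$ while $s$ no longer reaches $t$.

\subsection{Path-Preserving Edge Cut}

Suppose that links are deleted instead of vertices, each at its own price,
and that every link is two-way except for one permanent arc from $t$ to a
vertex $s'$. Then $t$ reaches $s$, without $s$ reaching $t$, exactly when
the two-way links join $s$ to $s'$ but not to $t$. This is the problem we
study.

\paragraph{Three-Terminal Path-Preserving Edge Cut (PPEC)}
\begin{description}
\item[Given] An undirected graph $G=(V,E)$ with positive integer edge
  weights $c$, distinct vertices $s,s',t$, and a budget $K$. Numbers are
  written in binary.
\item[Question] Is there a set $F\subseteq E$ of weight at most $K$ such
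  that $G-F$ has an $s$--$s'$ path and no $s$--$t$ path?
\end{description}

Let $n=|V|$. For disjoint vertex sets $A$ and $B$, let $c(A,B)$ be the total
weight of the edges between them, and put $\delta(A)=c(A,V\setminus A)$. We
identify a path with its vertex set when convenient. A set
$S\subseteq V\setminus\{t\}$ is \emph{feasible} if $G[S]$ contains an
$s$--$s'$ path. The edges leaving a feasible set form a solution, and the
component of $s$ left by any solution is feasible. So an instance is
positive if and only if some feasible $S$ has $\delta(S)\le K$.

The \emph{number of magnitudes} $d$ of an instance is the number of distinct
values of $\lfloor\log_n c(e)\rfloor$ over all edges $e$. A bound on $d$
limits neither the size of the weights nor the number of distinct weights.

\subsubsection{Example Cut}

Join each of two vertices $a$ and $b$ to both $s$ and $s'$ by edges of
weight 1. Join $a$ to $t$ with weight 3 and $b$ to $t$ with weight 4. The
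ordinary minimum cut between $\{s,s'\}$ and $t$ has weight 4, but it also
separates $s$ from $s'$. The best feasible set is $\{s,a,s'\}$, whose cut
has weight 5.

\subsection{Control}

We use the nonunique-winner model, with prices as in the work of Miasko and
Faliszewski~\cite{priced}.

\paragraph{Priced Destructive Control by Deleting Candidates}
\begin{description}
\item[Given] An election, a distinguished candidate $p$, a price for each
  other candidate, and a budget $K$. Prices and budget are written in
  binary.
\item[Question] Can $p$ be kept from winning by deleting other candidates of
  total price at most $K$?
\end{description}

\section{Results}

Duan and Xu~\cite{dx} introduced PPEC under the name three-node connectivity
preserving minimum edge cut. They proved that the version with vertex
deletions is NP-complete, gave a polynomial-time algorithm for the edge
version in planar graphs (see also~\cite{bl}), and left the edge version in
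general graphs open. Duan recently obtained approximation ratios of
$O(\sqrt n)$~\cite{duan-sqrt} and then $O(\log n)$~\cite{duan-log}, and
showed that the directed edge version is NP-hard even in planar
graphs~\cite{duan-dir}. PPEC is the smallest nontrivial case of the two-sets
cut-uncut problem of Bentert et al.~\cite{bentert}. It is also the case of
undirected network diversion~\cite{cwn} in which the edge that all traffic
must use, here an added edge $s't$, ends at the destination. Maushagen et
al.~\cite{maushagen} related further variants of path-preserving vertex cut
to Schulze control.

We prove the following.

\begin{itemize}
\item PPEC with binary weights is NP-complete, even in graphs of maximum
  degree three. This answers the question of Duan and Xu and is our main
  result.
\item Under the exponential time hypothesis (ETH), PPEC cannot be solved in
  time $2^{o(d)}$ times a polynomial in the input length.
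\item With binary prices, priced destructive control by deleting candidates
  is NP-complete for Schulze voting, even if all pairwise victories but one
  lie on three-candidate Condorcet cycles and each candidate ties with all
  but at most seven others.
\item PPEC can be solved exactly in time $2^{O(d\log^3n+\log^4n)}$ times a
  polynomial in the input length.
\end{itemize}

The hardness of PPEC thus differs from that of number problems such as
Partition, which stays hard when all the numbers are within a factor of two.
Table~\ref{tab} compares the variants.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l||l|}
\hline
Graph & Deleting & Weights & Complexity\\
\hline\hline
Undirected & vertices & unit & NP-complete~\cite{dx}\\
\hline
Directed & edges & binary & NP-complete~\cite{duan-dir}\\
\hline
Undirected planar & edges & binary & polynomial~\cite{dx,bl}\\
\hline
Undirected & edges & binary & \textbf{NP-complete}\\
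\hline
Undirected & edges & binary, $d=\log^{O(1)}n$ & \textbf{quasi-polynomial}\\
\hline
\end{tabular}
\caption{\label{tab}Three-terminal path-preserving cuts. The bold entries
are proved below.}
\end{table}

\subsection{Hardness}

\subsubsection{Binary Weights Case}

\begin{theorem}\label{thm:hard}
PPEC with binary weights is NP-complete, even in graphs of maximum degree
three.
\end{theorem}

The obstacle to a reduction is that any edge used to coordinate two distant
choices can also serve as a shortcut for the preserved path. We use two
systems of weights that run in opposite directions. \emph{Heavy} weights
decrease geometrically from $s$ to $s'$. They force the path to make one
binary choice in each of $N$ stages, and they leave many vertices free to
lie on either side of the cut. \emph{Light} weights increase geometrically
from $s$ to $s'$. They carry each choice backward, through the free vertices
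of the earlier stages, to a place near $s$ where the choices are compared.

\begin{proof}
Membership in NP is clear. We reduce from Max-Cut~\cite{gjs} in the
following form. Given a graph $H$ on $\{1,\dots,N\}$ with $D\ge1$ edges and
an integer $0\le b\le D$, decide whether some coloring of its vertices with
0 and 1 has at most $b$ monochromatic edges.

Let $R=2N$, and call the $R$ symbols $1^+,1^-,\dots,N^+,N^-$ \emph{rails}.
For $1\le k\le N$ put
\[
 w_k=2^kD,\qquad L=5\sum_{l=1}^N(N-l)w_l,\qquad
 M_k=(4R^2)^{N-k}(L+D+1).
\]
The graph $G$ has the following vertices.
\begin{itemize}
\item The terminal $t$ and the terminal $s=z_0$.
\item For each \emph{stage} $k=1,\dots,N$, vertices $x_k,y_k,z_k$. We set
  $s'=z_N$.
\item For each stage $k$ and rail $r$, three \emph{petals}
  $X_{k,r},Y_{k,r},Z_{k,r}$, which also belong to stage $k$.
\item For each rail $r\in\{j^+,j^-\}$, vertices $u_{0,r},\dots,u_{j-1,r}$.
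\end{itemize}
The heavy edges of stage $k$ are as follows, with weights in units of $M_k$.
\begin{itemize}
\item The edge $z_{k-1}x_k$ has weight $2R^2-2R$, the edge $z_{k-1}y_k$ has
  weight $2R^2-2R+1$, and the edge $y_kz_k$ has weight $R-1$.
\item Each $X_{k,r}$ is joined to $x_k$ and to $t$ by edges of weight $2R$.
\item Each $Y_{k,r}$ is joined to $y_k$ and to $t$ by edges of weight $2R$.
\item Each $Z_{k,r}$ is joined to $z_k$ and to $x_k$ by edges of weight 1.
\end{itemize}
The light edges are as follows.
\begin{itemize}
\item For each $r\in\{j^+,j^-\}$ and $1\le k<j$, a \emph{segment} of seven
  edges of weight $w_k$. It consists of the two paths
  \[
   u_{k-1,r},\,X_{k,r},\,u_{k,r}\qquad\text{and}\qquad
   u_{k-1,r},\,Y_{k,r},\,Z_{k,r},\,u_{k,r}
  \]
  and the edges $u_{k-1,r}z_{k-1}$ and $y_kt$. Parallel copies of $y_kt$ are
  merged by adding their weights.
\item For each $j$, the \emph{driving edges} $u_{j-1,j^+}x_j$ and
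  $u_{j-1,j^-}y_j$, of weight $w_j$. We call $x_j$ the \emph{driver} of
  $j^+$ and $y_j$ the driver of $j^-$.
\item For each edge $ij$ of $H$ with $i<j$, the \emph{test edge}
  $u_{0,i^+}u_{0,j^-}$, of weight 1.
\end{itemize}
With $C=4R^2-R$, the budget is
\[
 K=C\sum_{k=1}^NM_k+L+b.
\]
There are $O(N^2)$ vertices and every number has $O(N\log N)$ bits, so the
construction takes polynomial time.

When a set $S$ is under discussion, the name of a vertex in a formula stands
for 1 if the vertex is in $S$ and for 0 otherwise.

\medskip\noindent\emph{What feasibility requires.}
Let $\mathcal X_k$ consist of $x_k$ and all the petals $X_{k,r}$, and define
$\mathcal Y_k$ and $\mathcal Z_k$ likewise. Let $A_k$ consist of $s$, the
vertices of the stages before $k$, and the vertices $u_{l,r}$ with $l<k$. In
$G-t$, every edge leaving $A_k$ ends in $\mathcal X_k\cup\mathcal Y_k$, and
every edge leaving $A_k\cup\mathcal Y_k$ ends in
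$\mathcal X_k\cup\mathcal Z_k$. Both $A_k$ and $A_k\cup\mathcal Y_k$ contain
$s$ and not $s'$. Hence
\begin{equation}\label{eq:meet}
 \text{every feasible set meets both }\mathcal X_k\cup\mathcal Y_k
 \text{ and }\mathcal X_k\cup\mathcal Z_k.
\end{equation}

\medskip\noindent\emph{The heavy cost of a stage.}
Call the two heavy neighbors of a petal its \emph{anchors}. If the anchors
are on opposite sides of the cut, the petal is \emph{free}: exactly one of
its two equal heavy edges is cut wherever it lies. If the anchors are on the
same side and the petal is on the other, the petal is \emph{stray}.

Suppose $S$ is feasible and $z_{k-1}\in S$. In units of $M_k$, the cut heavy
edges of stage $k$ weigh $4R^2-4R+1+e_k$, plus $4R$ for each stray $X$- or
$Y$-petal, plus 2 for each stray $Z$-petal. Here
\[
 e_k=2R\,x_k+(2R-1)\,y_k+(R-1)\,|y_k-z_k|+R\,|x_k-z_k|,
\]
which takes the following values.
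\[
\begin{array}{c|cccccccc}
 x_ky_kz_k&000&001&010&011&100&101&110&111\\ \hline
 e_k&0&2R-1&3R-2&3R-1&3R&3R-1&6R-2&4R-1
\end{array}
\]
In the cases 000 and 001, condition~\eqref{eq:meet} puts an $X$- or
$Y$-petal in $S$. That petal is stray and adds $4R$. In the case 010,
condition~\eqref{eq:meet} puts an $X$- or $Z$-petal in $S$. That petal is
stray and adds at least 2.

Call stage $k$ \emph{regular} if $x_ky_kz_k$ is 101 or 011 and none of its
petals is stray. We have shown that the heavy cost of stage $k$ is exactly
$CM_k$ if it is regular and at least $(C+1)M_k$ otherwise. A regular stage
has $z_k=1$ and $y_k=1-x_k$.

\medskip\noindent\emph{The light cost when all stages are regular.}
Consider the segment of rail $r$ in stage $k$, and write $u=u_{k-1,r}$ and
$u'=u_{k,r}$. We count its cut edges.
\begin{itemize}
\item If $x_k=1$, then $Y_{k,r}=0$, $Z_{k,r}=1$, and $X_{k,r}$ is free. The
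  first path contributes at least $|u-u'|$. The second contributes
  $u+1+(1-u')$. The remaining two edges contribute $1-u$.
\item If $x_k=0$, then $X_{k,r}=0$, and $Y_{k,r}$ and $Z_{k,r}$ are free.
  The first path contributes $u+u'$. The second contributes at least
  $|u-u'|$. The remaining two edges contribute $(1-u)+1$.
\end{itemize}
In both cases the segment costs at least
\begin{equation}\label{eq:segment}
 w_k\bigl(2+|u-u'|+|u'-x_k|\bigr),
\end{equation}
with equality if its free petals have the value $u$. Let $\Phi$ be the sum
of~\eqref{eq:segment} over all segments, plus the cost of the driving edges
and the test edges.

Call a rail \emph{faithful} if all its vertices $u_{k,r}$ have the value of
its driver. Suppose $r$ is not faithful, and take the largest $k$ for which
$u_{k-1,r}$ differs from the driver. Then $\Phi$ contains a payment of
$w_k$, either for the term $|u-u'|$ in stage $k$ or for the driving edge.
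Making $r$ faithful removes all payments of this kind on $r$. The only terms
that can increase are the terms $|u'-x_l|$ of $r$ with $l<k$ and the test
edges. Their total increase is at most
\[
 w_1+\dots+w_{k-1}+D=(2^k-1)D<w_k.
\]
So for fixed $x_1,\dots,x_N$, the sum $\Phi$ is least when all rails are
faithful.

In that case the rails $j^+$ and $j^-$ have the values $x_j$ and $1-x_j$.
By~\eqref{eq:segment}, their two segments in a stage $k<j$ contribute $5w_k$
together, whatever $x_k$ is. No driving edge is cut. The test edge of $ij$
is cut exactly when $x_i=x_j$. Thus the least value of $\Phi$ is
\begin{equation}\label{eq:light}
 L+\bigl|\{ij\in E(H):x_i=x_j\}\bigr|.
\end{equation}

\medskip\noindent\emph{Correctness.}
Suppose $H$ has a coloring with at most $b$ monochromatic edges. Choose
$S\ni s$ so that every stage is regular, $x_k$ is the color of $k$, every
rail is faithful, and each free petal has the value of its rail. If $x_k=0$,
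then $S$ contains the path $z_{k-1},y_k,z_k$. If $x_k=1$, it contains the
path $z_{k-1},x_k,Z_{k,r},z_k$ for any $r$. So $S$ is feasible. Its heavy
cost is $C\sum_kM_k$ and its light cost is~\eqref{eq:light}, so
$\delta(S)\le K$.

Conversely, suppose $S$ is feasible and $\delta(S)\le K$. Since $M_N>L+b$
and $M_k\ge(C+1)M_{k+1}$, downward induction gives
\[
 M_k>C\sum_{l>k}M_l+L+b\qquad(1\le k\le N).
\]
If some stage is not regular, take the first such stage $k$. Then
$z_0,\dots,z_{k-1}\in S$, so $\delta(S)\ge C\sum_{l\le k}M_l+M_k>K$, a
contradiction. Hence all stages are regular and the light cost is at most
$L+b$. By~\eqref{eq:light}, the coloring $k\mapsto x_k$ has at most $b$
monochromatic edges.

\medskip\noindent\emph{Degree three.}
Replace each vertex of degree $g>3$ by a path of $g$ vertices whose edges
have weight $K+1$, and attach one of the old edges to each of these
vertices. A replaced terminal is represented by any vertex of its path. No
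solution within the budget deletes a new edge, so the answer is unchanged.
\end{proof}

\begin{corollary}\label{cor:eth}
Under ETH, PPEC cannot be solved in time $2^{o(d)}$ times a polynomial in
the input length.
\end{corollary}

\begin{proof}
The construction has $O(N)$ distinct weights, so $d=O(N)$. Under ETH,
Max-Cut has no $2^{o(N)}$-time algorithm. This is a standard consequence of
the sparsification lemma~\cite{ipz} and the linear-size reduction through
not-all-equal 3SAT.
\end{proof}

\subsubsection{Priced Destructive Control Case}

\begin{corollary}
With binary prices, priced destructive control by deleting candidates is
NP-complete for Schulze voting. This holds even if all pairwise victories
but one lie on three-candidate Condorcet cycles and each candidate ties with
all but at most seven others.
\end{corollary}

\begin{proof}
Membership in NP is clear. Take a PPEC instance of maximum degree three and
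keep its budget. The candidates are the vertices, the edges, and the pairs
$(v,e)$ with $v$ an end of $e$. Let $p=s$. An edge $e$ has price $c(e)$, and
every other candidate has price $K+1$. By McGarvey's
method~\cite{mcgarvey}, choose voters so that the following victories have
net advantage 2 and all other contests are tied.
\begin{itemize}
\item For each pair $(v,e)$: $v$ beats $(v,e)$, $(v,e)$ beats $e$, and $e$
  beats $v$.
\item $t$ beats $s'$.
\end{itemize}
This election has the stated form.

Say that $a$ \emph{reaches} $a'$ if a chain of victories leads from $a$ to
$a'$. All net advantages are $0$ or $\pm2$, so $p$ loses exactly when some
candidate reaches $p$ and is not reached by $p$.

Only a set $F$ of edges can be deleted within the budget. Let $S$ be the
component of $s$ in $G-F$. If we disregard the victory of $t$ over $s'$, the
vertices that reach $p$ and the vertices reached by $p$ are both exactly
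those of $S$, and every candidate that reaches $p$ is reached by $p$.
Restoring that victory lets no new candidate reach $p$ if $s'\notin S$ or
$t\in S$. If $s'\in S$ and $t\notin S$, then $t$ reaches $p$ and $p$ does
not reach $t$. So $p$ loses exactly when $F$ solves the PPEC instance.
\end{proof}

\subsection{Weights of Few Magnitudes}

The reduction uses many orders of magnitude. We now show that this is
necessary unless NP has quasi-polynomial-time algorithms.

\begin{theorem}\label{thm:alg}
A feasible set of least cut weight, if one exists, can be found
deterministically in time $2^{O(d\log^3n+\log^4n)}$ times a polynomial in
the input length.
\end{theorem}

The plan is to split an optimal set into consecutive blocks, each described
by a few paths from a fixed polynomial family, so that the cost of a block
depends only on the block before it. We may assume that $G$ is connected and
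that a feasible set exists.

\subsubsection{Closures}

For $X\subseteq V\setminus\{t\}$ let
\[
 f(X)=\min\{\delta(Y):X\subseteq Y\subseteq V\setminus\{t\}\},
\]
and let the \emph{closure} $\cl(X)$ be the unique inclusion-minimal
minimizer. Both are found by one maximum flow computation. The optimum of
PPEC is the least $f(P)$ over $s$--$s'$ paths $P$ in $G-t$, a formulation
also used by Duan~\cite{duan-dir}. We use standard consequences of the
submodularity of $\delta$: the function $f$ is monotone and submodular,
hence subadditive, and $\cl$ is monotone. Moreover, if $T$ is a closure and
$t\notin Y$, then
\begin{equation}\label{eq:closed}
 \delta(T\cup Y)\ge\delta(T)\qquad\text{and so}\qquad
 \delta(T\cap Y)\le\delta(Y).
\end{equation}

The next lemma resembles the bound on isolating cuts of Dahlhaus et
al.~\cite{dahlhaus}.

\begin{lemma}\label{lem:indep}
Let $Q_1,\dots,Q_k\subseteq V\setminus\{t\}$ have union $Q$. If each $Q_i$
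is disjoint from $T_i=\cl(\bigcup_{j\ne i}Q_j)$, then
$\sum_if(Q_i)\le2f(Q)$.
\end{lemma}

\begin{proof}
We may assume $k\ge2$. Let $I(v)=\{i:v\notin T_i\}$. Put
$D_i=\{v:I(v)=\{i\}\}$, and for $2\le l\le k-1$ put
$W_l=\{v:|I(v)|\le l\}$. None of these sets contains $t$, and
$Q_i\subseteq D_i$ and $Q\subseteq W_l$.

Consider an edge $uv$ with $|I(u)|=a\le a'=|I(v)|$. It is cut by
$|I(u)\mathbin{\triangle}I(v)|\ge a'-a$ of the sets $T_i$. If $a=a'=1$, it
is cut by equally many sets $D_i$ and by no $W_l$. Otherwise it is cut by
$\max(a',2)-\max(a,2)$ sets $W_l$, and also by one $D_i$ if $a$ or $a'$
is 1. That is at most $a'-a$ sets in all. Therefore
\[
 kf(Q)\ge\sum_i\delta(T_i)\ge\sum_l\delta(W_l)+\sum_i\delta(D_i)
 \ge(k-2)f(Q)+\sum_if(Q_i).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hit}
Let $\sigma>0$ and let $f(U)\le\beta\sigma$ for a positive integer $\beta$.
Let $\mathcal Q$ be a family of $n^{O(1)}$ subsets of $U$, each with
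$f\ge\sigma$. Then there are $O(\beta\log n)$ members of $\mathcal Q$ such
that the closure of their union meets every member.
\end{lemma}

\begin{proof}
We argue as in the sampling lemma of G\"artner and Welzl~\cite{gw}. Draw
$4\beta$ members independently and uniformly. Call a draw \emph{isolated} if
it misses the closure of the union of the other draws. By
Lemma~\ref{lem:indep}, applied to the isolated draws, there are at most
$2\beta$ of them. By symmetry the last draw is isolated with probability at
most $1/2$. So some $4\beta-1$ members have a closure that meets at least
half of $\mathcal Q$. Repeat on the members not yet met.
\end{proof}

\subsubsection{Routes and Layers}

We use R\"acke's theorem on oblivious routing~\cite{racke}, with the
algorithm of Azar et al.~\cite{azar}. In a connected undirected graph with
capacities $c$, one can compute in polynomial time a unit flow for each pair
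of vertices with the following property. If a set of demands can be routed
simultaneously within the capacities, then routing each demand along its
fixed flow puts total load at most $\alpha c(e)$ on each edge $e$, where
$\alpha=O(\log n)$. We take $\alpha$ to be an integer.

Decompose the fixed flow from each vertex to $t$ into at most $|E|$ paths,
discarding cycles. A \emph{route} is a subpath of one of these paths that
avoids $t$, or a single edge or vertex of $G-t$. There are $n^{O(1)}$
routes, and every subpath of a route is a route.

\begin{lemma}\label{lem:leak}
Let $X\subseteq U\subseteq V\setminus\{t\}$, and let $X^*$ be the set of
vertices joined to $X$ by a route inside $U$. Then
$f(X)\le\alpha\,c(X^*,V\setminus U)$.
\end{lemma}

\begin{proof}
A maximum flow from $X$ to $t$ gives routable demands of total value $f(X)$.
Send them along the fixed flows instead. Each path used first leaves $U$ on
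an edge from $X^*$ to $V\setminus U$.
\end{proof}

From now on fix an optimal feasible set $S$ with $G[S]$ connected. Supersets
of feasible sets that avoid $t$ are feasible, so $f(Y)\ge\delta(S)$ for
every feasible $Y$. In particular $\cl(S)=S$, and closures of subsets of $S$
lie in $S$. The \emph{mass} of $X\subseteq S$ is
$\mu(X)=c(X,V\setminus S)$, so that $\mu(S)=\delta(S)$.

For $v\in S$, let $\dist(v)$ be the least number of routes inside $S$ whose
concatenation leads from $s$ to $v$. Let $\Delta=\dist(s')$. Define
\[
 h(v)=\max_P\ \min_{u\in P}\dist(u),
\]
where $P$ ranges over the $v$--$s'$ paths in $G[S]$. The \emph{layers} are
the sets $L_i=\{v\in S:h(v)=i\}$ for $0\le i\le\Delta$. They have the
following properties.

\begin{enumerate}
\item[(L1)] Within a route inside $S$, and in particular along an edge, $h$
  varies by at most 1. Indeed, all vertices of a route through $v$ have
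  $\dist\ge h(v)-1$, and they can follow the route to $v$.
\item[(L2)] The sets $\{h\ge i\}$ and $\{h\le i\}$ are connected. The first
  is the component of $s'$ in $\{\dist\ge i\}$. The second consists of the
  connected set $\{\dist\le i\}$ and some components of the rest of $S$,
  each of which is adjacent to it.
\item[(L3)] Let $P_1,\dots,P_\Delta$ be routes inside $S$ leading from $s$
  to $s'$, with $P_i$ running from $v_{i-1}$ to $v_i$. Then $\dist(v_i)=i$,
  and the later routes lie in $\{\dist\ge i\}$. So $v_i\in L_i$, and
  $P_i\subseteq L_{i-1}\cup L_i$ by (L1).
\end{enumerate}

A \emph{window} is a set $\Gamma=L_i\cup\dots\cup L_j$ with $i<j$ and
$f(L_i)+f(L_j)\le\mu(\Gamma)/2$. A \emph{crossing} of it is an $L_i$--$L_j$
path in $G[\Gamma]$. The next lemma is a region-growing argument in the
style of Leighton and Rao~\cite{lr}. It is the only place where $d$ is used.

\begin{lemma}\label{lem:window}
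Let $g=d\lceil3\log_2n\rceil$ and $\ell=12\alpha(g+1)$. Any $\ell+1$
consecutive layers contain a window.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:leak} with $U=S$ and by (L1),
\begin{equation}\label{eq:layer}
 0<f(L_i)\le\alpha\,\mu(L_{i-1}\cup L_i\cup L_{i+1}).
\end{equation}
For $1\le k\le g+1$, let $m_k$ be the mass of the layers within distance
$6\alpha k$ of the middle one. It is positive by~\eqref{eq:layer}, and it is
a sum of at most $n^2$ edge weights. So it lies in one of $d$ intervals of
the form $[n^a,n^{a+3})$. A sequence in these intervals that at least
doubles at each step has at most $g$ terms. Hence $m_{k+1}<2m_k$ for some
$k\le g$.

The layers counted in $m_{k+1}$ but not in $m_k$ form $2\alpha$ consecutive
triples on each side. So some triple on the left and some triple on the
right have total mass below $m_k/(2\alpha)$. By~\eqref{eq:layer}, their
middle layers satisfy $f(L_i)+f(L_j)<m_k/2$, and the layers between them
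have mass at least $m_k$.
\end{proof}

\subsubsection{Blocking a Window}

\begin{lemma}\label{lem:block}
Every window $\Gamma$ contains $O(\log^3n)$ routes such that the closure of
their union meets every crossing of $\Gamma$.
\end{lemma}

\begin{proof}
Write $\Gamma=L_i\cup\dots\cup L_j$ and $m=\mu(\Gamma)>0$. Consider the cut
around $\{h<i\}\cup\cl(L_i)$. By (L1) it shows that
$f(\{h\le i\})\le\mu(\{h<i\})+f(L_i)$. In the same way
$f(\{h\ge j\})\le\mu(\{h>j\})+f(L_j)$ and
$f(\Gamma)\le m+f(L_i)+f(L_j)\le3m/2$. For a crossing $P$, the set
$\{h\le i\}\cup P\cup\{h\ge j\}$ is feasible by (L2), so its $f$-value is at
least $\mu(S)$. Subadditivity gives
\begin{equation}\label{eq:cross}
 f(P)\ge m-f(L_i)-f(L_j)\ge m/2.
\end{equation}

\medskip\noindent\emph{Coordinates.}
For $v\in\Gamma$, let $\rho(v)$ be the least value of $f(P\setminus\{v\})$
over paths $P$ in $G[\Gamma]$ from $L_i$ to $v$. Such paths exist by (L1)
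and (L2). Give $v$ the interval $J(v)=[\rho(v),\rho(v)+f(\{v\})]$. By
subadditivity, adjacent vertices of $\Gamma$ have intersecting intervals,
and $\rho$ varies by at most $f(Q)$ on any path $Q$ in $\Gamma$. If
$v\in L_i$ then $0\in J(v)$. If $v\in L_j$ then $\max J(v)\ge m/2$,
by~\eqref{eq:cross}. So the intervals along any crossing cover $[0,m/2]$.

We claim that some $\theta\in[m/8,3m/8]$ satisfies
\begin{equation}\label{eq:sparse}
 \sum_{v\in\Gamma:\ |\rho(v)-\theta|<\tau}
 \Bigl(\mu(\{v\})+\frac mn\Bigr)\le32\tau\qquad\text{for all }\tau>0.
\end{equation}
This is the Hardy--Littlewood covering argument. If there were no such
$\theta$, finitely many violating intervals $(\theta-\tau,\theta+\tau)$
would cover $[m/8,3m/8]$. In a minimal such cover no point lies in three
intervals. The summands in~\eqref{eq:sparse} total at most $2m$ over all of
$\Gamma$, so the radii would total less than $4m/32$. The lengths would then
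total less than $m/4$, which is impossible.

Fix this $\theta$ and let $\Sigma=\{v\in\Gamma:\theta\in J(v)\}$. Every
crossing meets $\Sigma$, so it suffices to put $\Sigma$ inside the closure.
Letting $\tau$ decrease to $f(\{v\})$ in~\eqref{eq:sparse} shows that
\begin{equation}\label{eq:large}
 f(\{v\})\ge\frac m{32n}\qquad\text{for all }v\in\Sigma.
\end{equation}

\medskip\noindent\emph{The invariant.}
We choose routes in rounds. Let $T$ be the closure of the union of the
routes chosen so far. For a radius $\tau\le m/8$ let
\[
 U(\tau,T)=\{v\in\Gamma\setminus T:
 J(v)\cap[\theta-\tau,\theta+\tau]\ne\emptyset\}.
\]
We maintain $f(U(\tau,T))\le200\tau$. This holds at the start, with
$T=\emptyset$ and $\tau=m/8$. Each round will add $O(\log^2n)$ routes and
halve $\tau$. After $O(\log n)$ rounds we have $200\tau<m/(32n)$. Since
$\Sigma\setminus T\subseteq U(\tau,T)$, inequality~\eqref{eq:large} then
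gives $\Sigma\subseteq T$.

\medskip\noindent\emph{One round.}
Let $U=U(\tau,T)$, $q=34\alpha$ and $\sigma=\tau/(16q)$. Apply
Lemma~\ref{lem:hit}, with $\beta=3200q$, to the routes inside $U$ that have
$f\ge\sigma$. Add the resulting $O(\log^2n)$ routes. Let $T'$ be the new
closure and let $U'=U\setminus T'$. Now every route inside $U'$, including
every single vertex, has $f<\sigma$.

Suppose $v\in U'$ and $J(v)\subseteq(\theta-\tau,\theta+\tau)$. Then
$J(v)\subseteq(0,m/2)$, so $v\notin L_i\cup L_j$. Its neighbors in $S$
therefore lie in $\Gamma$, and their intervals meet $J(v)$. Hence
\begin{equation}\label{eq:nbr}
 \text{all neighbors of such a vertex $v$ lie in }
 U'\cup T'\cup(V\setminus S).
\end{equation}

For $v\in U'$ let $\lambda(v)=c(\{v\},T'\cup(V\setminus S))$. Put
$A=\cl(U)\subseteq S$. Since $U'\subseteq A\setminus T'$,
inequality~\eqref{eq:closed} gives
\[
 \sum_{v\in U'}\lambda(v)\le\delta(A\setminus T')
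 \le\delta(A)+\delta(A\cap T')\le2\delta(A)\le400\tau.
\]

Consider the points $\gamma_k^\pm=\theta\pm(\tau/2+4k\sigma)$ for
$1\le k\le q$. For such a point $\gamma$, let
$\Pi(\gamma)=\{v\in U':\gamma\in J(v)\}$. A vertex $v$ joined to
$\Pi(\gamma)$ by a route inside $U'$ has $|\rho(v)-\gamma|<2\sigma$. It also
has $J(v)\subseteq(\gamma-2\sigma,\gamma+3\sigma)
\subseteq(\theta-\tau,\theta+\tau)$. By Lemma~\ref{lem:leak}
and~\eqref{eq:nbr},
\[
 f(\Pi(\gamma))\le\alpha\sum_{v\in U':\ |\rho(v)-\gamma|<2\sigma}\lambda(v).
\]
These $2q$ sums range over disjoint sets. So for some $k$, the set
$B=\cl(\Pi(\gamma_k^-)\cup\Pi(\gamma_k^+))$ satisfies
$\delta(B)\le400\alpha\tau/q\le12\tau$.

Let $Y=\{v\in U'\setminus B:J(v)\subseteq(\gamma_k^-,\gamma_k^+)\}$. A
vertex of $U'$ whose interval meets $(\gamma_k^-,\gamma_k^+)$ lies in
$Y\cup B$. In particular $U(\tau/2,T')\subseteq Y\cup B$, and
by~\eqref{eq:nbr} every edge leaving $Y$ ends in $B$, $T'$ or
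$V\setminus S$. Since $\delta(T'\cup Y)\ge\delta(T')$, we obtain
\[
 c(Y,T')\le c\bigl(Y,V\setminus(Y\cup T')\bigr)
 \le\mu(Y)+\delta(B)\le32\tau+12\tau,
\]
where the last step uses~\eqref{eq:sparse}. Thus $\delta(Y)\le88\tau$, and
\[
 f(U(\tau/2,T'))\le\delta(Y)+\delta(B)\le100\tau.
\]
This is the invariant for the radius $\tau/2$.
\end{proof}

\subsubsection{The Algorithm}

\begin{lemma}\label{lem:split}
Let $X,Y,B\subseteq S$, and suppose that $\cl(B)$ meets every $X$--$Y$ path
in $G[S]$. Then
\[
 f(X\cup B\cup Y)-f(X\cup B)=f(B\cup Y)-f(B).
\]
\end{lemma}

\begin{proof}
Submodularity gives ``$\le$''. Let $T=\cl(B)$ and $A=\cl(X\cup B\cup Y)$, so
that $T\subseteq A\subseteq S$. Let $A_1$ consist of $T$ and the components
of $G[A\setminus T]$ that meet $X$. Let $A_2$ consist of $T$ and the other
components. Then $X\cup B\subseteq A_1$ and $B\cup Y\subseteq A_2$. No edge
joins $A_1\setminus T$ to $A_2\setminus T$, so
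$\delta(A_1)+\delta(A_2)=\delta(A)+\delta(T)$. This gives ``$\ge$''.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\kappa$ be $\ell$ plus the bound in Lemma~\ref{lem:block}, so that
$\kappa=O(d\log^2n+\log^3n)$. A \emph{block} is a union of at most $\kappa$
routes. Build a directed graph as follows.
\begin{itemize}
\item Its nodes are $(\emptyset,s)$ and the pairs $(B,v)$ with $B$ a block
  and $v\in B$.
\item There is an arc from $(B,v)$ to $(B',v')$ if $G[B']$ contains a
  $v$--$v'$ path. Its length is $f(B\cup B')-f(B)\ge0$.
\end{itemize}
Find a shortest walk from $(\emptyset,s)$ to any node of the form $(B,s')$,
and output the closure of the union of its blocks. There are $n^{O(\kappa)}$
nodes, which gives the stated running time.

The union of the blocks on any such walk is feasible. By submodularity, its
$f$-value is at most the length of the walk. It remains to exhibit a walk of
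length at most $\delta(S)$.

Let $z=\lceil\Delta/\ell\rceil$. For $1\le k\le z$, let $B_k$ be the union
of the routes $P_i$ of (L3) with $(k-1)\ell<i\le\min(k\ell,\Delta)$. If
$k<z$, Lemma~\ref{lem:window} gives a window within the layers
$(k-1)\ell,\dots,k\ell$, and we add to $B_k$ the routes that
Lemma~\ref{lem:block} gives for this window. The nodes
$(B_k,v_{\min(k\ell,\Delta)})$, preceded by $(\emptyset,s)$, form a walk of
the required kind.

For $k<z$, the blocks before $B_k$ lie in $\{h\le(k-1)\ell\}$, and $B_{k+1}$
lies in $\{h\ge k\ell\}$. By (L1), every path in $G[S]$ between these two
sets contains a crossing of the $k$th window, and so it meets $\cl(B_k)$. By
Lemma~\ref{lem:split},
\[
 f(B_k\cup B_{k+1})-f(B_k)
 =f(B_1\cup\dots\cup B_{k+1})-f(B_1\cup\dots\cup B_k).
\]
The length of the walk therefore telescopes to
$f(B_1\cup\dots\cup B_z)\le\delta(S)$.
\end{proof}

Under ETH, Corollary~\ref{cor:eth} and Theorem~\ref{thm:alg} determine the
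dependence on $d$ up to polylogarithmic factors in the exponent.
Theorem~\ref{thm:hard} needs exponentially large weights, and this paper
does not decide whether PPEC with unit weights is in P.

\end{document}
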